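# Tight Margin Exponents for Multiple Kernel Clustering in the Large-Margin Regime, under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

*Multiple kernel clustering (MKC)*, introduced by Zhao, Kwok and Zhang, searches jointly for a clustering, a separating hyperplane and an $\ell_2$-bounded combination of $M$ base kernels. We ask how much of the optimal two-class margin can be attained in polynomial time when a small fixed fraction of the samples may be given up. Scale the kernels by a common factor so that the largest eigenvalue among them equals the number of samples. A base kernel then has margin at most $1$, and a combination has margin at most $M^{1/4}$.

For any fixed $\epsilon>0$, we give a randomized polynomial-time algorithm that attains margin $\Omega(\gamma^{4/3}M^{-1/12-\epsilon})$ on arbitrary kernels that admit margin $\gamma$. Under the randomized Exponential Time Hypothesis, we prove that the resulting exponent of $M$ is optimal for every $\gamma=M^\tau$ with $0\le\tau<1/4$. In particular, the threshold for efficiently exceeding margin $1$ is $\gamma=M^{1/16}$. The results extend to $\ell_p$ weights for all $p\ge2$, with tightness on a corresponding range of margins. The algorithm also improves the approximation of the $2\to4$ norm of a matrix with $M$ rows from $O(M^{1/12})$ to $O(M^{1/16+\epsilon})$.

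## 1 Introduction

Among the many approaches to clustering, *maximum margin clustering (MMC)* is closest to supervised learning. It looks for the labeling on which a support vector machine has the largest margin [18]. This problem is non-convex and has been attacked by semidefinite relaxation [17, 18] and alternating optimization [19]. For a fixed kernel, Karnin et al. [11] showed that the margin is NP-hard to approximate within some constant. They also showed that a constant fraction of it can be attained in polynomial time on all but a small fraction of the samples.

However, the margin depends on the kernel. Following supervised multiple kernel learning [14], Zhao, Kwok and Zhang [20] proposed to learn a combination

$$K_\beta=\sum_{k=1}^M\beta_kK_k,\qquad \beta\in\mathcal B=\{\beta\ge0:\|\beta\|_p\le1\},\tag{1.1}$$

together with the labels. They chose $p=2$, and such non-sparse combinations are now standard [12]. In their experiments the learned kernel matches or beats each base kernel at little extra cost. Their solver relies on local optimization, so their analysis does not say how much of the best combination's advantage an efficient algorithm can secure.

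In this paper, we answer that question when the advantage is large. We measure margins in units of

$$\rho=\max_k\sqrt{\lambda_{\max}(K_k)/n},$$

where $n$ is the number of samples. No base kernel has margin above $\rho$, and no combination has margin above $\rho M^{(p-1)/(2p)}$. Rescaling all kernels by one factor makes $\rho=1$. For $p\ge2$, define

$$\Psi(\gamma)=\left(\gamma^{p^2}M^{-(p-1)^2/(2p)}\right)^{1/(p^2-p+1)}.\tag{1.2}$$

For $p=2$ this is $\gamma^{4/3}M^{-1/12}$. We prove two results for two-class MKC with the relaxed balance constraint of [20].

* If margin $\gamma$ is achievable, then margin $\Omega(M^{-\epsilon}\Psi(\gamma))$ can be found in randomized polynomial time on all but any fixed fraction of the samples (Theorem 2.1).
* Under the randomized Exponential Time Hypothesis (ETH), margin $M^{\epsilon}\Psi(\gamma)$ cannot be guaranteed in polynomial time on even a small fixed fraction of the samples (Theorem 3.1). This holds for every $\gamma=M^\tau$ with

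$$\frac{p-2}{2p(p+1)}\le\tau<\frac{p-1}{2p}.\tag{1.3}$$

For $p=2$, this range runs from the base-kernel ceiling $1$ to the largest possible margin, and $\Psi$ crosses $1$ at $\gamma=M^{1/16}$. Averaging the kernels can need $\gamma\ge M^{1/8}$ to do the same. To see this, let $\gamma^4$ of the kernels equal $yy^T$ for a balanced sign vector $y$, and let the others vanish. Uniform weights then give margin $\gamma^2M^{-1/4}$.

The closest earlier results concern matrix norms. For rank-one kernels, maximizing the average absolute output is a $\frac{2p}{p+1}\to1$ norm problem. Such norms have polynomial-factor approximations by interpolation [16] and almost polynomial hardness [2]. For $2\to q$ norms, interpolation has been beaten by testing a short list of candidates [6, 7], and additive approximations follow from enumerating sparse combinations [3]. These works do not give matching exponents.

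Our algorithm also builds a candidate list, which it reads off from short products of the kernel matrices. Our lower bound uses agreement between intersecting surfaces, as in Raz and Safra [15], and random sets of clauses, as in Dinur and Manurangsi [5]. To make it tight, we label points by derivatives and adapt the differential-equation method that Kopparty [13] and Kalev and Ta-Shma [10] developed for multiplicity codes.

Section 2 presents the algorithm and its accuracy. Section 3 proves the matching lower bound. Section 4 extends the algorithm to spectral clustering and matrix norms, and Section 5 concludes.

## 2 Multiple Kernel Clustering

Throughout, $p\ge2$ is a fixed rational, $s=p/(p-1)$, and $n,M\ge2$.

### 2.1 Multiple Kernel Maximum Margin Clustering

In [20], the output on sample $i$ is $f_i=\sum_k\mathbf v_k^T\Phi_k(\mathbf x_i)+b$ and the regularizer is $\sum_k\|\mathbf v_k\|^2/\beta_k$. A sample incurs no loss if $|f_i|\ge1$. The balance constraint is $|\sum_if_i|\le l$.

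We take $l=0$, which amounts to centering the kernels and dropping $b$. This also covers every $l\le n/2$, because subtracting the mean output then loses at most half of the margin. From now on the kernels are centered and scaled so that $\rho=1$.

For $K\succeq0$, let $\|f\|_K=\min\{\|w\|_2:K^{1/2}w=f\}$. Then

$$\|f\|_K\le1\iff ff^T\preceq K,\qquad \max_{\|f\|_K\le1}z^Tf=\sqrt{z^TKz}.\tag{2.1}$$

The smallest regularizer that produces the output vector $f$ is the square of

$$\|f\|_{\rm mk}=\min_{\beta\in\mathcal B}\|f\|_{K_\beta}.$$

This is a norm on the range of $\sum_kK_k$, since the condition $ff^T\preceq K_\beta$ is jointly convex in $(f,\beta)$. Given $f$, the minimizing $\beta$ and $\mathbf v_k$ are found by convex programming.

We say that $f$ **has margin $\gamma$ on $S\subseteq[n]$** if $\|f\|_{\rm mk}\le1$ and $|f_i|\ge\gamma$ for all $i\in S$. When $S=[n]$, (2.1) gives $\gamma^2\le\lambda_{\max}(K_\beta)/n\le\|\beta\|_1$. This proves the two ceilings stated in Section 1.

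Let $\bar\beta=M^{-1/p}(1,\dots,1)$ and $\bar K=K_{\bar\beta}$. By (1.2), $\alpha=\Psi(\gamma)$ is the positive solution of

$$\alpha^2=\gamma^{2p}\,U^{-(p-1)^2/p},\qquad U=\alpha^2M^{1/p}.\tag{2.2}$$

### 2.2 Kernel Product Algorithm

The algorithm first sets aside the samples that the average kernel can handle. On the remaining samples the sum of the kernels has small spectral norm, which makes products of kernels informative about the weights. Finally, a semidefinite program combines the resulting candidates. As usual, numerical steps are carried out to polynomially many bits.

> **Algorithm 1** Kernel product algorithm for MKC.
>
> **Input:** kernels $K_1,\dots,K_M$, target margin $\gamma$, and $\delta,\epsilon\in(0,1)$.
>
> 1. Set $\alpha,U$ by (2.2), and set $\theta=(2^{1-p}\delta^{2p}M^{-\epsilon})^{1/2}\alpha$.
> 2. Compute the set $R$ of Lemma 2.1. Let $A_k$ be $K_k/n$ with the rows and columns outside $R$ set to zero.
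> 3. Compute the list of Lemma 2.2 for $A_1,\dots,A_M$ and $U$, and append $\bar\beta$.
> 4. Maximize $\sum_i\min(\sigma_i,\theta/2)$ subject to (2.4), to additive error $\delta n\theta/2$.
> 5. Draw $g$ as in Lemma 2.3 and output $g/\|g\|_{\rm mk}$.

The next three subsections supply these steps.

#### 2.2.1 The Average Kernel

The first step is a variant of the reweighting in [11].

**LEMMA 2.1.** *One can compute in polynomial time a set $R\subseteq[n]$ and a matrix $Y\succeq0$ with $\operatorname{tr}Y\le1$ such that $(\bar K^{1/2}Y\bar K^{1/2})_{ii}\ge\alpha^2$ for $i\notin R$, and the principal submatrix $\bar K[R]$ has norm at most $\alpha^2n$.*

*Proof.* Start with $R=[n]$ and $Y=0$, and write $X=\bar K^{1/2}Y\bar K^{1/2}$. While $\|\bar K[R]\|>\alpha^2n$, take a unit vector $w$ with $\sum_{i\in R}(\bar K^{1/2}w)_i^2>\alpha^2n$. Add $tww^T$ to $Y$, where $t$ is the first value at which some $X_{ii}$ with $i\in R$ reaches $\alpha^2$. Remove all such $i$ from $R$.

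There are at most $n$ steps. Each raises $\sum_i\min(X_{ii},\alpha^2)$ by at least $t\alpha^2n$, and this sum never exceeds $\alpha^2n$. Hence $\operatorname{tr}Y\le1$. □

Consequently, the matrices in Step 2 satisfy $0\preceq A_k\preceq I$ and $\sum_kA_k\preceq UI$.

#### 2.2.2 The Candidate Weights

The next lemma gives one short list of weights that serves every labeling.

**LEMMA 2.2.** *Let $0\preceq A_k\preceq I$ and $\sum_kA_k\preceq UI$. For fixed $\epsilon>0$, one can compute in polynomial time a list of at most $2n^{1/(2\epsilon)}$ vectors in $\mathcal B$ with the following property. For every $z$ with $\|z\|_2\le1$, and $a_k=z^TA_kz$, some listed $\beta$ satisfies*

$$\langle\beta,a\rangle\ge2^{1-p}M^{-\epsilon}\,\|a\|_s^p\,U^{-(p-1)^2/p}.\tag{2.3}$$

*Proof.* Let $t=\lceil\ln n/(2\epsilon\ln M)\rceil$. For each nonzero product $W$ of fewer than $t$ of the matrices $A_k$, including the empty product $I$, put

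$$\eta_k(W)=\frac{\|A_kW\|_F}{\|W\|_F},\qquad \beta_k(W)=\left(\frac{\eta_k(W)^2}{U}\right)^{1/p}.$$

Since $\sum_kA_k^2\preceq UI$, we have $\sum_k\eta_k(W)^2\le U$, and so $\beta(W)\in\mathcal B$. The list has at most $2M^{t-1}\le2n^{1/(2\epsilon)}$ entries.

Fix $z$ with $\Gamma=\|a\|_s>0$, and set $a_0=(\Gamma^s/(2U))^{p-1}$. Since $\sum_ka_k\le U$, the entries with $a_k\le a_0$ contribute at most $a_0^{s-1}U=\Gamma^s/2$ to $\sum_ka_k^s$. Define $b_k=a_k^{s-1}$ if $a_k>a_0$, and $b_k=0$ otherwise. Then $H=\sum_kb_kA_k$ satisfies $z^THz\ge\Gamma^s/2$.

Let $\lambda$ be the maximum of $\sum_kb_k\eta_k(W)$ over the listed products. Expanding $H^t$ and summing over the outermost index first gives

$$(\Gamma^s/2)^t\le\|H^t\|_F\le\sum_{k_1,\dots,k_t}b_{k_1}\cdots b_{k_t}\|A_{k_t}\cdots A_{k_1}\|_F\le\lambda^t\sqrt n.$$

Thus some $W$ has $\sum_kb_k\eta_k(W)\ge M^{-\epsilon}\Gamma^s/2$.

Since $s\le2$, we have $b_k\le a_0^{s-2}a_k$. Since $\eta_k\le1$ and $p\ge2$, we have $\eta_k\le\eta_k^{2/p}=U^{1/p}\beta_k$. Therefore

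$$\langle\beta(W),a\rangle\ge\tfrac12M^{-\epsilon}\Gamma^sa_0^{2-s}U^{-1/p}.$$

Substituting $a_0^{2-s}=(\Gamma^s/(2U))^{p-2}$ gives (2.3). □

#### 2.2.3 Combining the Candidates

Different samples may need different candidates. Let $\beta^1,\beta^2,\dots$ be the list from Step 3, and let $G_j=K_{\beta^j}^{1/2}$. Consider variables $(w_j,Y_j)$ with

$$w_j\ge0,\quad\sum_jw_j\le1,\quad Y_j\succeq0,\quad\operatorname{tr}Y_j\le w_j,\qquad\sigma_i=\sum_j\sqrt{w_j\,(G_jY_jG_j)_{ii}}.\tag{2.4}$$

Each $\sigma_i$ is a sum of geometric means of linear functions. It is therefore concave, and Step 4 is a semidefinite program. We round it using the stability of the Cauchy distribution, a device familiar from sketching [9].

**LEMMA 2.3.** *From any solution of (2.4), one can draw a vector $g$ such that each $g_i$ is distributed as $\sigma_i$ times a standard Cauchy variable, and $\|g\|_{\rm mk}\le40\ln(110M)$ with probability at least $0.95$.*

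*Proof.* For each $j$ with $w_j>0$, independently draw $\zeta_j\sim N(0,Y_j/w_j)$ and $Z_j\sim N(0,1)$. Put

$$g=\sum_j\frac{w_j}{Z_j}G_j\zeta_j.$$

A ratio of independent centered Gaussians is Cauchy, and the scales of independent Cauchy variables add. This gives the law of $g_i$.

Let $r_j=w_j/|Z_j|$. The density of $|Z_j|$ is at most $1$, so some $r_j$ exceeds $40$ with probability at most $1/40$. Let $g'$ collect the terms with $1/M<r_j\le40$, and let $g''$ collect those with $r_j\le1/M$. Since $\|G_j\zeta_j\|_{\rm mk}\le\|\zeta_j\|_2$ and $\mathbb E\|\zeta_j\|_2^2\le1$,

$$\mathbb E\|g'\|_{\rm mk}\le\sum_jw_j\int_{w_j/40}^{w_jM}\frac{dz}z\le\ln(40M).$$

Also $K_{\beta^j}\preceq M\bar K$, and $\|\cdot\|_{\bar K}$ is a Hilbert norm. Given the $Z_j$, the terms of $g''$ are independent and centered. Hence

$$\mathbb E\|g''\|_{\rm mk}^2\le\mathbb E\|g''\|_{\bar K}^2\le M\sum_jw_j^2\int_{w_jM}^\infty\frac{dz}{z^2}\le1.$$

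Markov's inequality for $\|g'\|_{\rm mk}+\|g''\|_{\rm mk}$ completes the proof. □

### 2.3 Accuracy of the Kernel Product Algorithm

**THEOREM 2.1.** *Fix $p\ge2$ and $\delta,\epsilon\in(0,1)$. Algorithm 1 runs in polynomial time on arbitrary centered kernels with $\rho=1$. Suppose that some $f^*$ has margin $\gamma$ on a set $S$. Then, with probability at least $0.85$, the output has margin $cM^{-\epsilon}\Psi(\gamma)$ on at least $|S|-13\delta n$ samples, where $c=c(p,\delta,\epsilon)>0$.*

*Proof.* The running time follows from the three lemmas. Let $J=S\cap R$. We first show that, for every $d\in[0,1]^J$ with $\sum_id_i\ge\delta n$, some solution of (2.4) satisfies

$$\sum_{i\in J}d_i\sigma_i\ge\theta n.\tag{2.5}$$

Put $z_i=d_i\operatorname{sgn}(f_i^*)/\sqrt n$ on $J$, and $z_i=0$ elsewhere. Then $\|z\|_2\le1$ and $z^Tf^*\ge\delta\gamma\sqrt n$. Since $z$ is supported on $R$, we have $a_k=z^TA_kz=z^TK_kz/n$. By (2.1) and Hölder's inequality, $\|a\|_s\ge\delta^2\gamma^2$.

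Lemma 2.2 and (2.2) now give a listed $\beta^j$ with $\langle\beta^j,a\rangle\ge\theta^2$. By (2.1), some unit vector $u$ has $z^TG_ju\ge\theta\sqrt n$. Taking $w_j=1$ and $Y_j=uu^T$ gives $\sigma_i=|(G_ju)_i|$, which proves (2.5).

By the minimax theorem for concave-linear functions on compact convex sets,

$$\max_{w,Y}\sum_{i\in J}\min(\sigma_i,\theta)=\min_{d\in[0,1]^J}\max_{w,Y}\sum_{i\in J}\big(d_i\sigma_i+(1-d_i)\theta\big)\ge\theta(|J|-\delta n).$$

The last inequality is immediate when $\sum_id_i<\delta n$, and follows from (2.5) otherwise.

Lemma 2.1 supplies another solution of (2.4), supported on $\bar\beta$, with $\sigma_i\ge\alpha\ge\theta$ outside $R$. By concavity, the average of the two solutions has objective at least $(|S|-\delta n)\theta/2$ in Step 4. The computed solution therefore has $\sigma_i\ge\delta\theta/2$ for at least $|S|-3\delta n$ samples.

For each of these samples, $\Pr(|g_i|<\delta\sigma_i)\le\delta$. With probability at least $0.9$, this event occurs for at most $10\delta n$ of them. Together with Lemma 2.3, this gives margin

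$$\frac{\delta^2\theta}{80\ln(110M)}\ge cM^{-\epsilon}\Psi(\gamma)$$

on the rest, with probability at least $0.85$. □

## 3 Complexity Analysis

In this section, we show that the exponent in Theorem 2.1 is optimal on the range (1.3). Randomized ETH states that, for some $c_0>0$, no bounded-error algorithm decides 3SAT on $v$ variables in time $2^{c_0v}$. By the sparsification lemma [8], it excludes time $2^{o(N_0)}$ on formulas with $N_0$ clauses.

**THEOREM 3.1.** *Assume randomized ETH. Fix $p\ge2$, $\epsilon>0$ and $\tau$ in the range (1.3). No randomized polynomial-time algorithm, given centered integer kernel matrices with $\rho=1$, distinguishes the following cases.*

* *Yes: some $f$ has margin $M^\tau$ on all samples and splits them into equal halves.*
* *No: every $f$ with $\|f\|_{\rm mk}\le1$ satisfies $\frac1n\sum_i|f_i|\le M^\epsilon\Psi(M^\tau)$.*

In the No case, at most an $M^{-\epsilon}$ fraction of the samples can have margin $M^{2\epsilon}\Psi(M^\tau)$. The theorem therefore also rules out finding that margin on any fixed fraction of the samples.

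We first encode a formula by polynomials on hypersurfaces. Two lemmas then show that, for an unsatisfiable formula, these local encodings have little in common. Finally, we turn them into kernels.

**The formula.** We use the quasi-linear PCP theorem [1, 4]. It maps a formula with $N_0$ clauses, in polynomial time, to a 3-CNF with $N\le N_0\operatorname{polylog}N_0$ clauses. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment violates at least $\kappa N$ clauses, where $\kappa>0$ is absolute. We take $N$ sufficiently large throughout.

**Parameters.** Constants $\mu\ge1$ and $C\ge2$ will be chosen at the end. Let $q\in[N^C,2N^C]$ be prime, let $\mathbb F=\mathbb F_q$, and set

$$c=\lceil\mu+p\rceil+1,\qquad r=c+2,\qquad L=q^c,\qquad h=\lceil\log_2L\rceil+r.$$

For each $a\in\mathbb F^c$, let $\mathcal C_a$ consist of $D_0=\lceil\kappa^{-1}\ln(8L)\rceil$ independent uniform clauses. The probability that some $N$ of these sets jointly miss at least $\kappa N$ clauses is at most $L^N2^N(1-\kappa)^{D_0N}\le4^{-N}$. We may thus assume the following.

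> **(P0)** If the formula is unsatisfiable, no assignment satisfies $N$ of the sets $\mathcal C_a$.

**Hypersurfaces.** Write points of $\mathbb F^r$ as $w=(x,y,z)$ with $x,z\in\mathbb F$ and $y\in\mathbb F^c$. Place the variables at distinct points of the grid $\{0,\dots,d_0-1\}^r$, where $d_0=\lceil(3N)^{1/r}\rceil$. Then apply the invertible linear map that replaces the first coordinate by $\sum_id_0^{i-1}w_i$.

The variable points now have distinct $x$-coordinates. Every assignment to them extends to a polynomial of total degree at most $d=rd_0$.

Put $D=3D_0$. By interpolation, choose $R_a(x)$ of degree less than $D$ so that

$$H_a=\{z=P_a(x,y)\},\qquad P_a=\langle a,y\rangle+R_a(x),$$

contains the points of all variables occurring in $\mathcal C_a$.

For $a\ne b$, the equation $P_a=P_b$ can be solved for one coordinate of $y$. Hence $H_a\cap H_b$ is the bijective image of a polynomial map $\psi:\mathbb F^c\to\mathbb F^r$ of degree at most $D$, along which $z=P_a=P_b$ holds identically. In particular, for uniform $w$, the events $w\in H_a$ are pairwise independent and have probability $1/q$.

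**Views.** The *jet* of a polynomial $G$ at $w$ is $JG(w)=(\partial^\nu G(w))_{|\nu|\le h}$. A *view* of $a$ is the restriction of $JG$ to $H_a$, where $\deg G\le d$ and the values of $G$ on the variables of $\mathcal C_a$ are Boolean and satisfy $\mathcal C_a$. If some $a$ has no view, the formula is unsatisfiable and we reject it.

Each component of a view is a polynomial in $(x,y)$ of degree at most $dD$. The number of views of $a$ is therefore at most

$$q^{(h+1)^r(dD+1)^{r-1}}=2^{N^{1-1/r}\operatorname{polylog}N}.\tag{3.1}$$

They can be listed in time polynomial in this bound, by enumerating the image of the linear map $G\mapsto JG|_{H_a}$.

The first lemma shows that, outside a small exceptional set, agreement at one point forces agreement on the whole intersection.

**LEMMA 3.1.** *Let $G_a$, $a\in\mathbb F^c$, be polynomials of degree at most $d$. There are nonzero $E_a\in\mathbb F[x,y]$ of degree at most $D_1=2(h+1)dD(h^2+1)^r$ with the following property. If $a\ne b$, $w\in H_a\cap H_b$, $E_a(w)E_b(w)\ne0$ and $JG_a(w)=JG_b(w)$, then $G_a=G_b$ on $H_a\cap H_b$.*

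*Proof.* Fix a direction $v\in V=\{0,\dots,h^2\}^r$. For $0\le i\le h$, put

$$u_{a,i}(x,y)=(\partial_v^iG_a)(x,y,P_a(x,y)).$$

For a polynomial $Q(x,y,Y_0,\dots,Y_h)$, write $Q[a]\in\mathbb F[x,y]$ for the result of substituting $Y_i=u_{a,i}$.

*Step 1: a common differential equation.* Let $\Delta=(h+1)dD$. Consider polynomials $Q$ that are multilinear in $Y$ and have degree at most $\Delta$ in $(x,y)$. They form a space of dimension $2^{h+1}\binom{\Delta+r-1}{r-1}$. Since $\deg Q[a]\le2\Delta$, requiring $Q[a]=0$ for all $a$ imposes at most

$$L\binom{2\Delta+r-1}{r-1}\le L\,2^{r-1}\binom{\Delta+r-1}{r-1}$$

linear conditions. By the choice of $h$, there is a nonzero solution $Q_0$.

*Step 2: the exceptional sets.* If $Y_i$ is the highest $Y$-variable occurring in $Q_j$, write $Q_j=Y_iQ_{j+1}+Q_j'$. Here $Q_{j+1}\ne0$, and both $Q_{j+1}$ and $Q_j'$ involve only $x,y,Y_0,\dots,Y_{i-1}$. This sequence ends in a nonzero polynomial in $(x,y)$ alone.

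Each $a$ therefore has a first index $j(a)\ge1$ with $Q_{j(a)}[a]\ne0$. Put $E_{a,v}=Q_{j(a)}[a]$ and $E_a=\prod_{v\in V}E_{a,v}$. Then $\deg E_a\le D_1$.

*Step 3: orders of vanishing.* Let $a,b,w$ satisfy the hypotheses, and write $w=\psi(t_0)$. Put $F=G_a-G_b$ and suppose that $F\circ\psi\ne0$. Let $o_i$ be the least order of vanishing at $t_0$ among the polynomials $(\partial^\nu F)\circ\psi$ with $|\nu|=i$. Then $o_0$ is finite, and equality of the jets gives $o_i\ge1$ for $i\le h$.

A polynomial attaining a finite $o_i\ge1$ has degree at most $dD<q$, so one of its partial derivatives has order $o_i-1$. By the chain rule, that derivative is a polynomial combination of the $(\partial^\nu F)\circ\psi$ with $|\nu|=i+1$. Hence

$$o_0>o_1>\dots>o_h.\tag{3.2}$$

Let $\delta_i=(\partial_v^iF)\circ\psi$, expanded around $t_0$. Since $q>h$, some coefficient of total degree $o_i$ in $\delta_i$ is a nonzero polynomial of degree $i$ in $v$. The product of these $h+1$ polynomials has degree at most $h^2$, so it is nonzero at some $v\in V$. Fix this direction. Then $\delta_i$ has order exactly $o_i$ for every $i$.

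*Step 4: contradiction.* Equality of the jets gives $Q_j[a](w)=Q_j[b](w)$ for all $j$. Since $E_{a,v}(w)$ and $E_{b,v}(w)$ are nonzero, $j(a)=j(b)$. Call this index $j$.

We have $Q_{j-1}[a]=Q_{j-1}[b]=0$, where $Q_{j-1}=Y_iQ_j+Q'_{j-1}$. Restrict both identities along $\psi$ and subtract. This shows that $\delta_i\cdot(Q_j[a]\circ\psi)$ lies in the ideal generated by $\delta_0,\dots,\delta_{i-1}$. The second factor is nonzero at $t_0$. If $i=0$, then $\delta_0=0$, contrary to assumption. If $i>0$, then $o_i\ge o_{i-1}$, contrary to (3.2). □

**Kernel indices.** Let $m=\lceil q^\mu\rceil$ and $B=\lceil q^{p-1}\rceil$. Draw $mq$ independent uniform *probes* $w_u\in\mathbb F^r$. For each $u$, draw an independent uniformly random function $\pi_u$ from jets to $[B]$, sampling only the values that are needed.

The kernels are indexed by $[mq]\times[B]$, so $M=mqB=\Theta(mq^p)$. A view $g$ of $a$ *contains* the index $(u,\pi_u(g(w_u)))$ for each probe $w_u\in H_a$, and no other indices. We write $k\in g$ for this relation.

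**LEMMA 3.2.** *With probability $1-o(1)$, the following hold.*

* **(P1)** *Every $H_a$ contains at least $m/2$ probes.*
* **(P2)** *Every probe lies on at most $2L/q$ hypersurfaces.*
* **(P3)** *Every nonzero $E\in\mathbb F[x,y]$ of degree at most $D_1$ vanishes on at most $6Nm/q$ probes of any $H_a$.*
* **(P4)** *For every choice of one view $g_a$ per $a$, and every nonempty set $T$ of kernel indices, at most $LN(1+|T|q^{-p})$ distinct pairs $(u,g_a(w_u))$, with $w_u\in H_a$, satisfy $(u,\pi_u(g_a(w_u)))\in T$.*

*Proof.* By Chernoff's bound, (P1) fails with probability at most $Le^{-m/8}$. By pairwise independence and Chebyshev's inequality, (P2) fails with probability at most $mq\cdot q/L=o(1)$.

For the other two properties, recall that a sum of independent indicators with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$.

In (P3), the Schwartz–Zippel lemma bounds the mean by $D_1m/q\le Nm/q$. Since $D_1=N^{1/r}\operatorname{polylog}N$, there are at most $Lq^{(D_1+1)^{r-1}}\le2^N$ pairs $(a,E)$. Each fails with probability at most $2^{-6N}$, because $m\ge q$.

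For (P4), fix probes satisfying (P2). Distinct pairs are hashed independently, and the mean count is at most $(2L/q)|T|/B\le2L|T|q^{-p}$. Since $L\ge q^p$, a given choice of views and $T$ fails with probability at most $2^{-LN-N|T|}$. By (3.1), there are at most $2^{LN}$ choices of views. The total failure probability is at most $\sum_{i\ge1}(M2^{-N})^i=o(1)$. □

*Proof of Theorem 3.1.* Let $n_0$ be the least power of two exceeding (3.1). Create one block of $n_0$ samples for each $a$, so that $n=Ln_0$. Assign to the views $g$ of $a$ distinct non-constant columns $\chi_g$ of the Sylvester–Hadamard matrix on that block, extended by zero elsewhere. Define

$$K_k=L\sum_{g\ni k}\chi_g\chi_g^T.$$

These are centered integer matrices. Each $K_k/n$ is an orthogonal projection, and some are nonzero, so $\rho=1$. Writing $\beta(g)=\sum_{k\in g}\beta_k$, we have

$$\Big\|\sum_gt_g\chi_g\Big\|_{K_\beta}^2=\frac1L\sum_g\frac{t_g^2}{\beta(g)},\tag{3.3}$$

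with the convention $0/0=0$. Put $\gamma^2=(m/2)(mq)^{-1/p}$.

*Satisfiable formulas.* Extend a satisfying assignment to a polynomial $G$, and let $g_a$ be its view on $H_a$. Give weight $(mq)^{-1/p}$ to each of the $mq$ indices $(u,\pi_u(JG(w_u)))$. Then $\beta\in\mathcal B$, and (P1) gives $\beta(g_a)\ge\gamma^2$ for all $a$. By (3.3), $f=\gamma\sum_a\chi_{g_a}$ has margin $\gamma$ on all samples. It splits every block evenly.

*Unsatisfiable formulas.* Let $\beta\in\mathcal B$ and $\|f\|_{K_\beta}\le1$. For each $a$, choose a view $g_a$ maximizing $\beta(g)$. Let $\phi_k$ be the fraction of the $a$ with $k\in g_a$.

On each block, the mean of $|f_i|$ is at most the Euclidean norm of that block's coefficients $t_g$. Hence (3.3), Cauchy–Schwarz and Hölder give

$$\Big(\frac1n\sum_i|f_i|\Big)^2\le\frac1L\sum_a\beta(g_a)=\langle\beta,\phi\rangle\le\|\phi\|_s.\tag{3.4}$$

Apply Lemma 3.1 to polynomials $G_a$ defining these views. Call an incidence $w_u\in H_a$ *regular* if $E_a(w_u)\ne0$. At any probe, fewer than $N$ regular incidences can carry the same jet. Otherwise $N$ of the $G_a$ would agree pairwise on their intersections, and hence on all shared variables. Their local assignments would then merge into one that contradicts (P0).

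Count irregular incidences by (P3) and regular ones by (P4). For every nonempty $T$, this gives

$$\sum_{k\in T}\phi_k\le\frac{6Nm}q+N^2\left(1+\frac{|T|}{q^p}\right)\le7N^2\left(\frac mq+\frac{|T|}{q^p}\right).$$

Together with (P2), it follows that the $i$th largest entry of $\phi$ is at most

$$\min\left\{\frac2q,\;7N^2\left(\frac m{qi}+\frac1{q^p}\right)\right\}.$$

Use the first bound for $i\le m$ and the second for $i>m$. Since $\sum_{i>m}(m/i)^s\le(p-1)m$ and $M^{1/s}q^{-p}=O(m^{1/s}/q)$, we obtain

$$\|\phi\|_s=O(N^2m^{1/s}/q).\tag{3.5}$$

*The exponents.* Substituting $\alpha^2=m^{1/s}/q$ into (2.2) gives $U=\Theta(m)$, and the first equation there then holds up to a constant factor. Thus $\Psi(\gamma)^2=\Theta(m^{1/s}/q)$. By (3.4) and (3.5), the mean absolute output in the unsatisfiable case is $O(N\Psi(\gamma))$. Moreover,

$$\gamma=\Theta\big(M^{\tau(\mu)}\big),\qquad\tau(\mu)=\frac{\mu(p-1)-1}{2p(\mu+p)}.$$

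As $\mu$ runs over $[1,\infty)$, $\tau(\mu)$ increases continuously through the range (1.3). Choose a rational $\mu$ with $\tau<\tau(\mu)<\tau+\epsilon/4$, and choose $C\ge\max(2,2/\epsilon)$.

Then $\gamma\ge M^\tau$ and $N\le M^{\epsilon/2}$. The exponent of $\gamma$ in $\Psi$ is at most $4/3$, so $\Psi(\gamma)=O(M^{\epsilon/3}\Psi(M^\tau))$. For large $N$, the two cases of the theorem follow.

The reduction succeeds with probability $1-o(1)$ and takes time $2^{N^{1-1/r}\operatorname{polylog}N}=2^{o(N_0)}$. A polynomial-time distinguisher would therefore contradict randomized ETH. □

The two theorems locate the point at which efficient kernel learning can be guaranteed to pass the base-kernel ceiling $\rho$.

**COROLLARY 3.1.** *Fix $p\ge2$, $\delta\in(0,1)$ and $\tau$, and let $\tau_p=(p-1)^2/(2p^3)$, so that $\tau_2=1/16$. Consider instances with $\rho=1$ that admit margin $M^\tau$ on all samples.*

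* *If $\tau>\tau_p$, then margin $\Omega(M^{c'})$, for some $c'>0$, can be found on $(1-\delta)n$ samples in randomized polynomial time.*
* *If $\tau<\tau_p$, then under randomized ETH no polynomial-time algorithm guarantees margin $1$ on even $\delta n$ samples.*

*Proof.* The exponent of $M$ in $\Psi(M^\tau)$ is a positive multiple of $\tau-\tau_p$, and $\tau_p$ lies in the interior of (1.3). For the first claim, apply Theorem 2.1 with $\delta/13$ and small $\epsilon$. For the second, apply Theorem 3.1 with small $\epsilon$ at a point of (1.3) between $\tau$ and $\tau_p$. □

## 4 Multiple Kernel Spectral Clustering

In this section, we extend the algorithm to the spectral objective, in which the labeling is relaxed to a unit vector:

$$\mathrm{OPT}=\max_{\beta\in\mathcal B}\lambda_{\max}(K_\beta)=\max_{\|z\|_2=1}\big\|(z^TK_kz)_k\big\|_s.$$

Here Lemma 2.2 gives an approximation ratio that does not depend on the size of the optimum.

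**THEOREM 4.1.** *Fix $p\ge2$ and $\epsilon>0$. For arbitrary positive semidefinite $K_1,\dots,K_M$, one can find in deterministic polynomial time a $\beta\in\mathcal B$ with*

$$\mathrm{OPT}\le2M^{(p-1)^2/p^3+\epsilon}\,\lambda_{\max}(K_\beta).$$

*Proof.* Rescale so that $\max_k\|K_k\|=1$. Apply Lemma 2.2 with $A_k=K_k$ and $U=\|\sum_kK_k\|$. Append $\bar\beta$ and the coordinate vectors to the list, and return the best entry. Let $\Lambda$ be its value.

The appended vectors ensure that $\Lambda\ge1$ and $U\le\Lambda M^{1/p}$. Applying (2.3) to the optimal $z$ gives

$$\mathrm{OPT}^p\le2^{p-1}M^{\epsilon+(p-1)^2/p^2}\Lambda^{p-1+1/p}\le2^{p-1}M^{\epsilon+(p-1)^2/p^2}\Lambda^p.$$

Taking $p$th roots completes the proof. □

If $p=2$ and $K_k=x_kx_k^T$, then $\mathrm{OPT}$ is the squared $2\to4$ norm of the matrix with rows $x_k$. Theorem 4.1 approximates this norm within $O(M^{1/16+\epsilon})$. The best earlier bound in terms of the number of rows that we know is $O(M^{1/12})$, due to Guth, Maldague and Urschel [6].

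For $d$ columns, Hopkins and Tiegel [7] obtain $d^{1/8}$. Our bound is polynomially better when $M\le d^{2-\Omega(1)}$. After the sparsification to $M=O(d^2)$ described in [7], it matches their exponent up to $\epsilon$. It also applies to kernels of any rank.

## 5 Conclusions

We have determined, under randomized ETH, the exponent of the margin that polynomial-time two-class MKC can guarantee on most samples, for $p\ge2$ and optimal margins in the range (1.3). For the $\ell_2$ formulation of [20], the answer is $\gamma^{4/3}M^{-1/12}$ in units of $\rho$.

Three cases remain open. Below the range (1.3), Theorem 2.1 still applies but we do not prove it optimal. The algorithm's analysis does not cover $1<p<2$. Finally, our hard instances have large diagonal entries and only polylogarithmically many kernels relative to $n$, so better guarantees may be possible for unit-diagonal kernels or when $n$ is polynomial in $M$.
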